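\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\fL}{\mathfrak L}\newcommand{\fN}{\mathfrak N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\p}{\partial}

\title{\large\textsc{path dependence of sensitivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

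\begin{document}
\maketitle

\begin{abstract}
The sensitivity of a target parameter to a set of control parameters is a derivative along the gradients of the controls. We determine what is obtained by integrating it. With one control, the counterfactual distributions form a curve. With two or more, they are locally dense in the entire generalized exponential family spanned by the influence functions, which is often infinite-dimensional. In a policy metric this holds for all analytic functions of moments and for \textsc{gmm} functionals that are analytic in parameters and data, outside a closed nowhere dense set of distributions. In the information metric it holds in the same sense for regression coefficients, and it holds wherever two scalar M-estimators are correlated. This identifies the smallest model on which such estimators are efficient. For example, a locally closed model on which the sample mean and a smoothed sample median are both efficient has an unrestricted tangent space.
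\end{abstract}

\section{Introduction}

A researcher who reports how an estimate responds to a few descriptive statistics invites the reader to extrapolate. Gentzkow and Shapiro (2015) \cite{GS} and Andrews, Gentzkow and Shapiro (2017) \cite{AGS} measure the response by a regression coefficient in the joint asymptotic distribution. Mukhin (2018) \cite{M18} showed that this coefficient is a derivative: one moves the data distribution along the gradient of a control functional $\nu$ and records the change in a target functional $\psi$. The gradient depends on a metric. The information metric yields asymptotic covariances, and a policy metric $L^2(Q)$ lets the researcher price the displacement of probability mass.

With one control, following the gradient gives one counterfactual distribution for each value of the control \cite{M20}. Applications usually involve several controls. We ask which distributions are then reached.

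There is an obvious upper bound. Let $\cG$ be the closed linear span of the influence functions of the controls, taken over all distributions. In the information metric, every distribution reached from $P_0$ has the form $e^f\,dP_0$ with $f\in\cG$. A policy metric has an analogous family. One might expect $k$ controls to reach a $k$-dimensional part of this family. We show that for $k\ge2$ the upper bound is attained, locally and up to closure, and we then call the controls \emph{exhaustive}.

\begin{enumerate}
\item In any policy metric, any $k\ge2$ analytic functions of the solution of an estimating equation are exhaustive outside a closed nowhere dense set of distributions (Theorem~\ref{thm:policy}). Apart from regularity we need only a unique continuation condition. It is automatic for functions of moments and for models that are analytic in the data.
\item In the information metric, the same conclusion holds for the coefficients of linear, nonlinear and instrumental variable regressions with continuous data (Theorem~\ref{thm:reg}).
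\item In both metrics, two scalar M-estimands are exhaustive at \emph{every} distribution where the sensitivity of one to the other is not zero. A rank condition extends this to blocks of controls (Theorem~\ref{thm:blocks}).
\end{enumerate}

Thus a set of controls and a metric do not in general define a finite counterfactual. By wiggling the mean and a smoothed median arbitrarily little, and returning both to their initial values, one can approach any positive continuous density with that mean and median.

The same results answer a question about efficiency. Since Stein (1956) \cite{Stein}, efficiency bounds have been understood through least favorable submodels. Van der Laan and Gruber (2016) \cite{LG} construct, for a scalar parameter, a curve that is least favorable at each of its points. For a vector parameter they use a one-dimensional substitute. We show that for exhaustive controls the smallest model that is least favorable at each of its points is the full exponential family generated by $\cG$ (Theorem~\ref{thm:eff}). It has finite dimension only if the parameter is a function of finitely many moments.

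Several literatures have met a first obstruction of this kind. Path dependence is classical for Divisia indices, see Hulten (1973) \cite{Hulten}. Amari (1985) \cite{Amari} and Cox and Reid (1987) \cite{CR} note that a vector parameter need not admit an orthogonal nuisance parameter. Dimitriadis, Fissler and Ziegel (2020) \cite{DFZ} trace an efficiency gap to vector estimating functions that are not gradients. Mahadevan (2026) \cite{Maha} uses Lie brackets to detect order effects of interventions. These works concern whether an integrability condition holds. Our subject is the set that is reached when it fails.

The step from Lie brackets to reachability is the Chow--Rashevskii theorem \cite{Chow}, with infinite-dimensional versions by Heintze and Liu (1999) \cite{HL} and Ledyaev (2004) \cite{Led}. Lobry (1972) \cite{Lobry} showed that a generic pair of vector fields in finite dimensions is controllable. That result does not apply here, because the controls and the metric are given and cannot be perturbed. Our contribution is to compute the brackets' span for the given controls. The idea is that each new bracket introduces moments of the data distribution that are algebraically independent of all earlier ones.

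Section~\ref{sec:informal} explains the mechanism in an example. Section~\ref{sec:geom} sets up the geometry and reduces exhaustiveness to a condition on first derivatives of influence functions. Section~\ref{sec:main} proves the main results and Section~\ref{sec:ex} applies them. Section~\ref{sec:app} collects auxiliary facts.

\section{Econometric introduction to path dependence}\label{sec:informal}

Consider a path of distributions whose velocity is always a combination of the gradients of $\nu_1,\dots,\nu_k$. It produces each small change $d\nu$ at the least cost in the chosen metric. The target changes by $d\psi=S\,d\nu$, where $S$ is the row of sensitivity coefficients. Hence the accumulated prediction $\int S\,d\nu$ equals $\psi(P_1)-\psi(P_0)$. To know all predictions that sensitivities can support, we need to know all possible endpoints $P_1$.

Let the controls be the mean and a median smoothed with bandwidth $\rho>0$. They solve $Pg=0$ for
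\begin{equation}\label{eq:mm}
g_1=\theta_1-x,\qquad g_2=\Phi\big((\theta_2-x)/\rho\big)-\tfrac12 ,
\end{equation}
where $\Phi$ is the normal distribution function. In the information metric, a path adds multiples of $g_1$ and $g_2$ to the log density. Add $tg_1$, then $tg_2$, then $-tg_1$, then $-tg_2$. The median moves in between, so the step $g_2$ is removed at a slightly different place from where it was added. What remains is a bump of order $t^2$ around the median. Cycles of such cycles leave derivatives of the bump, and these derivatives span a dense set of functions.

One small cycle has a second-order effect, so the first-order reading of sensitivity in \cite{M18} is unaffected. The paths below are long, although the controls may stay in a small set. In the example, the first bracket already isolates the bump. For general controls a bracket mixes many derivatives of the influence functions, and the work is to separate them.

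\section{Geometry of counterfactual paths}\label{sec:geom}

\subsection{Model and metric.}
Let $\mu$ be an atomless probability measure. Let $\cP$ consist of the distributions whose $\mu$-densities $p$ are bounded and bounded away from zero. It is an open subset of a hyperplane in $L^\infty=L^\infty(\mu)$. We write $Pf=\int f\,dP$. A score $v$ has squared norm $\int v^2dP$ in the information metric and $\int v^2dQ$ in the policy metric, where $Q\in\cP$ is fixed and has density $q$. Put
\begin{align*}
m&=p, & \zeta_P&=\log p &&\text{(information)},\\
m&=p^2/q, & \zeta_P&=\textstyle\int q\log(q/p)\,d\mu-q/p &&\text{(policy)},
\end{align*}
and
\[
\bar f=\frac{\int fm\,d\mu}{\int m\,d\mu},\qquad \ip{f}{f'}=\int(f-\bar f)(f'-\bar f')\,m\,d\mu .
\]
Each tangent vector at $P$ is $\dot p=m(\xi-\bar\xi)$ for exactly one $\xi\in L^\infty$ with $P\xi=0$. We identify it with $\xi$ and write $\p_\xi$ for the derivative along it. Direct calculation shows that its squared norm is $\ip\xi\xi$, and that for fixed $f\in L^\infty$
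\begin{equation}\label{eq:basic}
\p_\xi(Pf)=\ip\xi f,\qquad \p_\xi\zeta=\xi .
\end{equation}
So in both metrics the gradient of a functional is represented by its influence function. This restates the gradient formula of \cite{M18}.

The map $\zeta$ is injective modulo constants. By \eqref{eq:basic} it is therefore an analytic chart from $\cP$ onto an open subset of $L^\infty/\R$, and $\zeta(\cP)$ is a hypersurface in $L^\infty$. A vector field is a map $Z$ into $L^\infty$ with $PZ_P=0$, and the Lie bracket is $[Z,Z']=\p_ZZ'-\p_{Z'}Z$.

\subsection{Controls.}
The following assumption is maintained throughout.

\begin{assumption}\label{as:basic}
$\Theta\subset\R^n$ is open, and $\theta\mapsto g(\cdot,\theta)$ is a real analytic map into the bounded measurable $\R^n$-valued functions with the supremum norm. On a connected open set $\cU\subset\cP$, a continuous map $\theta(P)$ solves $Pg(\cdot,\theta)=0$, and $G=P\p_\theta g$ is nonsingular there. The controls are $\nu=\varphi(\theta)$, where $\varphi:\Theta\to\R^k$ is analytic and $k\ge2$. Their influence functions
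\[
h=(h_1,\dots,h_k)^T=-\varphi'(\theta)\,G^{-1}g
\]
are linearly independent at each $P\in\cU$.
\end{assumption}

Functions of $\theta$ are evaluated at $\theta(P)$, which is analytic by the implicit function theorem. We have $\p_\xi\theta=-G^{-1}\ip g\xi$. The matrix $\Sigma=\ip h{h^T}$ of mutual sensitivities is positive definite. Smoothed quantiles satisfy the assumption, but unsmoothed quantiles do not.

A \emph{counterfactual path} is a continuous curve made of finitely many integral curves of fields $u^Th$, $u\in\R^k$. Let $\cG$ be the closed span in $L^\infty$ of the functions $h_{i,P}$, for $i\le k$ and $P\in\cU$. Put
\[
\cE(P_0)=\{P\in\cU:\ \zeta_P-\zeta_{P_0}\in\cG\}.
\]
By \eqref{eq:basic}, no path with velocity in the span of $h$ can leave $\cE(P_0)$.

All derivatives of $h$ take values in $\cG$. One of them gives
\begin{equation}\label{eq:s}
s=\p_{h_1}h_1/\Sigma_{11},\qquad Ps=-1,
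\end{equation}
where the last equality comes from differentiating $Ph_1=0$. So $\cG$ is transversal to $\zeta(\cP)$, and $\cE(P_0)$ is a manifold with tangent spaces $\cG_P=\{f\in\cG:Pf=0\}$.

\begin{definition}
The controls are \emph{exhaustive} on an open set $\cO\subset\cU$ if the following holds for every open $\cO'\subset\cO$ and every $P_0\in\cO'$. For each $P_1$ in the connected component of $P_0$ in $\cE(P_0)\cap\cO'$, there are counterfactual paths in $\cO'$ that start at $P_0$, end arbitrarily close to $P_1$, and end with $\nu=\nu(P_1)$ exactly.
\end{definition}

Taking $\cO'$ inside $\{|\nu-\nu(P_0)|<\epsilon\}$ confines the controls to an arbitrarily small range.

\subsection{A first-order criterion.}
On an open set $\cO\subset\cU$, let $\fL$ be the set of finite combinations, with smooth coefficients, of $h_1,\dots,h_k$ and their iterated brackets. It is closed under brackets.

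\begin{proposition}\label{prop:crit}
Suppose there is a smooth map $s:\cO\to L^\infty$ such that
\begin{equation}\label{eq:crit}
\p_\xi h_i-\ip\xi{h_i}\,s\in\fL\qquad\text{for all $i$ and all smooth fields $\xi$.}
\end{equation}
Then the controls are exhaustive on $\cO$.
\end{proposition}

\begin{proof}
\emph{Step 1: at each $P\in\cO$ the brackets span a dense subspace of $\cG_P$.}
Changing $s$ by an element of $\fL$, we may assume that it is given by \eqref{eq:s}. Let $\fN=\fL+C^\infty(\cO)s$. Call $Z\in\fL$ \emph{tame} if $\p_\xi Z\in\fN$ for all $\xi$. The $h_i$ are tame. If $Z$ is tame, then $\p_Z\fL\subset\fN$, because $\p_ZZ'=[Z,Z']+\p_{Z'}Z$.

Apply $\p_{h_j}$ to \eqref{eq:crit} with $\xi=h_l$. This gives $\p_{h_j}\p_{h_l}h_i\equiv\Sigma_{li}\p_{h_j}s$ modulo $\fN$. Since $\p_{[h_j,h_l]}h_i\in\fN$, we get
\[
\Sigma_{li}\,\p_{h_j}s\equiv\Sigma_{ji}\,\p_{h_l}s\qquad\text{for all } i.
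\]
Take $l\ne j$, which is possible because $k\ge2$. Multiply by $(\Sigma^{-1})_{il}$ and sum over $i$. The result is $\p_{h_j}s\in\fN$, so $\p_{h_j}\fN\subset\fN$. Now use the identity
\[
\p_\xi\p_ZZ'=\p_Z\p_\xi Z'+\p_{[\xi,Z]}Z'.
\]
With $Z=Z'=h_1$ it shows that $\p_\xi s\in\fN$ for every $\xi$. Hence $\p_Z\fN\subset\fN$ for every tame $Z$. The identity then shows that a bracket of tame fields is tame. So $\fN$ is closed under every $\p_\xi$, and it contains the derivatives of $h$ of all orders.

If a continuous linear functional on $L^\infty$ annihilates the values of $\fN$ at $P$, it annihilates the Taylor series of each $h_i$ at $P$. By analyticity it annihilates $\cG$. Thus these values are dense in $\cG$. Applying the projection $f\mapsto f+(Pf)s$ proves the claim.

\emph{Step 2: reachability.}
Let $C$ be the closure in $\cO'$ of the set of endpoints of paths from $P_0$ in $\cO'$. Working in the chart, call a smooth field $Z$ \emph{tangent} if $\operatorname{dist}(x+tZ(x),C)=o(|t|)$ for every $x\in C$. By Theorem~\ref{thm:brezis}, this holds exactly when the local flow of $Z$ preserves $C$. So the $h_i$ are tangent. Linear combinations and brackets of tangent fields are tangent, as one sees from compositions of their flows and from commutators of their flows for time $\sqrt{|t|}$.

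The condition at $x$ involves only the vector $Z(x)$, and it holds for a closed set of vectors. By Step~1, every smooth field with values in $\cG$ is tangent. This applies to $Z_f=f+(Pf)s$ for $f\in\cG$.

Fix $P\in C$ and send a small $f\in\cG_P$ to the point reached from $P$ at time one along $Z_f$. This map into $\cE(P_0)$ has the identity as its derivative at zero, so it covers a neighborhood of $P$. Hence $C$ is open and closed in $\cE(P_0)\cap\cO'$, and it contains $P_1$.

Finally, flowing along $u^Th$ for unit time changes $\nu$ with derivative $\Sigma$ at $u=0$. By the implicit function theorem, an endpoint near $P_1$ can be corrected by a short path so that $\nu=\nu(P_1)$.
\end{proof}

When $\nu=\theta$, the criterion takes a matrix form. The fields $g_i$ then generate the same $\fL$ as the $h_i$. Let $A=(\p_\theta g)\,G^{-1}$, a $k\times k$ matrix of functions with $PA=I$, and let $\Omega=\ip g{g^T}$. Then
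\begin{equation}\label{eq:bracket}
\p_\xi g=-A\ip g\xi,\qquad [g_i,g_j]=(A\Omega-\Omega A^T)_{ij}.
\end{equation}
Therefore \eqref{eq:crit} holds with $s=-\tau$ whenever, for some smooth $\tau:\cO\to L^\infty$,
\begin{equation}\label{eq:scalar}
\text{the entries of } A-\tau I \text{ belong to } \fL .
\end{equation}

\section{Counterfactuals of regular estimators}\label{sec:main}

\subsection{Correlated controls.}
We begin with a condition that can be checked at a given distribution.

\begin{theorem}\label{thm:blocks}
Use either metric. Let $\nu=\theta$ consist of blocks $\theta^0,\dots,\theta^r$, each defined by its own equations $Pg^a(\cdot,\theta^a)=0$. Let $\theta^0$ be a scalar or a vector of means. Then the controls are exhaustive on the open set where, for every $a\ge1$, the matrix $\Sigma_{a,<a}$ of sensitivities of block $a$ to the earlier blocks has full row rank.
\end{theorem}

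\begin{proof}
The matrices $A$ and $G$ are block diagonal, and the first block of $A$ has the form $\tau I$. Suppose that the blocks before $a$ equal $\tau I$ modulo $\fL$. By \eqref{eq:bracket}, the entries of $(A_a-\tau I)\Omega_{a,<a}$ belong to $\fL$. Since $\Omega=G\Sigma G^T$, the matrix $\Omega_{a,<a}$ has a smooth right inverse. So $A_a\equiv\tau I$, and \eqref{eq:scalar} follows by induction.
\end{proof}

For scalar blocks in a suitable order, the condition says that the graph of nonzero sensitivities is connected.

\subsection{Arbitrary controls in a policy metric.}

\begin{assumption}\label{as:uc}
There is an $N<\infty$ such that, for every $\theta$ and every set of positive measure, the linear combinations of $1$ and the derivatives $\p_\theta^\alpha g_i(\cdot,\theta)$, $|\alpha|\ge0$, that vanish on this set form a space of dimension at most $N$.
\end{assumption}

This holds when $\theta$ is a vector of means. It holds with $N=0$ when $g$ is jointly analytic in $(x,\theta)$ for $x$ in a connected open set on which $\mu$ has a Lebesgue density. It can fail in a nonlinear model with dummy regressors, and we do not know whether it can be dropped.

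\begin{theorem}\label{thm:policy}
Use a policy metric, and let Assumption~\ref{as:uc} hold. There is an analytic function $F\not\equiv0$ on $\cU$ such that the controls are exhaustive on the dense open set $\{F\ne0\}$.
\end{theorem}

\begin{proof}
We sort the moments of $P$ into levels. Steps 1 and 2 show that the span of the brackets depends only on the first level. Step 3 derives \eqref{eq:crit} from this.

\emph{Step 0: levels.}
Call the maps $P\mapsto\p^\alpha_\theta g_i(\cdot,\theta(P))$ \emph{jets}. Let $\cA$ be the algebra generated by the jets and the scalar analytic functions of $\theta$. For $f\in\cA$ and $j\ge1$ put
\[
M_j[f]=(j-1)!\int f\,p^jq^{1-j}\,d\mu .
\]
Analytic functions on the connected set $\cU$ form an integral domain, so we may take quotients. Let $K_d$ be the field generated by the analytic functions of $\theta$ and the $M_j[f]$ with $j\le d$. Let $K=\bigcup_dK_d$, and extend $M_j$ to $K\cA$ by $K$-linearity. ``Generic $P$'' means outside the zero set of some nonzero analytic function.

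Gram determinants in $L^2(\mu)$ show that finitely many elements of $K\cA$ are independent over $K$ exactly when their values at generic $P$ are independent over $\R$. Choose a $K$-basis $(f_l)$ of $K\cA$ inside $\cA$. By Cramer's rule, the coordinates of any element of $\cA$ are quotients of analytic functions of $\theta$.

By Lemma~\ref{lem:indep}, for $d\ge2$ the $M_d[f_l]$ are algebraically independent over $K_{d-1}$. So $K_d$ is the field of rational functions of these variables over $K_{d-1}$. For $c\in K_d$ define
\[
\nabla_dc=\sum_l\frac{\p c}{\p M_d[f_l]}\,f_l\ \in K_d\cA .
\]
It vanishes exactly when $c\in K_{d-1}$. Independence also gives, for $d\ge1$,
\begin{equation}\label{eq:new}
f\in K_d\cA\ \text{ and }\ M_{d+1}[f]\in K_d\quad\Longrightarrow\quad f=0 .
\end{equation}

Let $\cJ$ be the $K$-span of the jets, with a basis $e_1,e_2,\dots$ consisting of jets. The \emph{level} of an element of $\cJ$ is the least $d\ge1$ for which its coordinates lie in $K_d$. The $h_i$ have level one. For a vector field $Z\in\cJ$ put $Z^\sharp=Z-\bar Z$. Then
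\[
\p_ZM_j[f]=M_{j+1}[Z^\sharp f]+M_j[\p_Zf],\qquad \p_Z\theta=-G^{-1}\ip gZ .
\]
Consequently, if $d\ge2$, $c\in K_d$, and $Z$ has level at most $d$, then each $\p_Ze_\beta$ has level at most $d$, and
\begin{equation}\label{eq:raise}
\p_Zc\ \in\ M_{d+1}[Z^\sharp\,\nabla_dc]+K_d .
\end{equation}

For a subspace of $\cJ$, call $a$ a \emph{pivot} if it is the index of the last nonzero coordinate of some element. The subspace has a unique \emph{reduced basis} $e_a+\sum_\beta c_{a\beta}e_\beta$, where $a$ runs over the pivots and $\beta$ over the smaller non-pivots. Set $c_{a\beta}=0$ for $\beta>a$. An element of the subspace whose pivot coordinates vanish is zero. If the subspace is spanned by vectors of level at most $d$, its reduced basis has level at most $d$.

Let $\cL\subset\cJ$ be the $K$-span of the $h_i$ and their brackets. Let $\cV=\{W\in\cL:\p_W\theta=0\}$. Both are closed under brackets, and $\cV$ has codimension at most $n$ in $\cL$.

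\emph{Step 1: the reduced basis of $\cL$ has bounded level.}
It suffices to prove this for $\cV$, and we may assume that $\cV$ has infinite dimension. Let $W_a=e_a+\sum_\beta c_{a\beta}e_\beta$ be its reduced basis. Jets are constant along $\cV$, so the pivot coordinates of $[W_a,W_b]$ vanish. Hence $[W_a,W_b]=0$, that is,
\begin{equation}\label{eq:commute}
\p_{W_a}c_{b\beta}=\p_{W_b}c_{a\beta}.
\end{equation}

Fix $N+1$ of the $W_a$. They have mean zero, so the corresponding $W_a^\sharp$ are independent. By Assumption~\ref{as:uc}, applied at generic $P$, no nonzero $f\in K\cA$ satisfies $W_a^\sharp f=0$ for all of them.

Suppose that some $W_b$ has a level $d$ exceeding the levels of these $W_a$. By \eqref{eq:raise}, the right side of \eqref{eq:commute} lies in $K_d$. Then \eqref{eq:raise} and \eqref{eq:new} give $W_a^\sharp\nabla_dc_{b\beta}=0$ for each of the fixed $a$. So $\nabla_dc_{b\beta}=0$ for all $\beta$, and $W_b$ has level less than $d$. This is a contradiction.

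\emph{Step 2: the reduced basis of $\cL$ has level one.}
First we check that $h_1^\sharp=h_1-t$, where $t=M_2[h_1]/M_2[1]$, is not a zero divisor in $K\cA$. Since $h_1$ is not constant, \eqref{eq:new} shows that $t\notin K_1$. As $K$ is purely transcendental over $K_1$, the element $t$ is transcendental over $K_1$. A monic polynomial such as $t-h_1$ is not a zero divisor in $(K_1\cA)[t]$. It remains so when scalars are extended from $K_1[t]$ to the field $K$.

Let $d$ be the largest level in the reduced basis of $\cL$, and suppose $d\ge2$. For a basis element $Z=e_a+\sum_\beta c_\beta e_\beta$, formula \eqref{eq:raise} gives
\[
[h_1,Z]=\sum_\beta M_{d+1}[h_1^\sharp\,\nabla_dc_\beta]\,e_\beta+Z',
\]
where $Z'$ has level at most $d$. Remove the pivot coordinates of $Z'$ by subtracting multiples of basis elements. This keeps its level at most $d$, and it turns the whole expression into zero, since $[h_1,Z]\in\cL$. Hence $M_{d+1}[h_1^\sharp\nabla_dc_\beta]\in K_d$. By \eqref{eq:new} and the preceding paragraph, $\nabla_dc_\beta=0$. So every basis element has level less than $d$, a contradiction.

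\emph{Step 3: the criterion.}
The derivative of an element of $K_1$ along $\xi$ is $\ip\xi\chi$ for some $\chi\in K_1\cA$. The same is true of the coordinates of $\p_\xi e_\beta$. Let $(Z_a)$ be the reduced basis of $\cL$. By Step~2 we can write, with finite sums,
\begin{equation}\label{eq:split}
\p_\xi h_i=\sum_{a\text{ pivot}}\ip\xi{\chi_{ia}}Z_a+\sum_{\beta\text{ non-pivot}}\ip\xi{\sigma_{i\beta}}e_\beta,
\qquad \chi_{ia},\sigma_{i\beta}\in K_1\cA .
\end{equation}
Fix $\beta$ and put $\sigma_i=\sigma_{i\beta}$. Since $[h_i,h_j]\in\cL$, we have $\ip{h_i}{\sigma_j}=\ip{h_j}{\sigma_i}$. With $\Delta f=f(x)-f(x')$, this reads
\[
\iint(\Delta h_i\,\Delta\sigma_j-\Delta h_j\,\Delta\sigma_i)\,m(x)\,m(x')\,d\mu(x)\,d\mu(x')=0 .
\]
The left side is a quadratic polynomial in the $M_2[f_l]$ with coefficients in $K_1$. By independence its coefficients vanish. So at generic $P$ the equation holds with any bounded function in place of $m$. The kernel is symmetric, and therefore it is zero almost everywhere. Thus $\Delta\sigma\wedge\Delta h=0$ in $\R^k$ for almost every $(x,x')$.

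The functions $1,h_1,\dots,h_k$ are independent. By Fubini's theorem we can choose $x_0,\dots,x_k$ such that the $h(x_i)$ are affinely independent, and such that the relation holds among the $x_i$ and between each $x_i$ and almost every $x$. Consider the affine map that sends $h(x_i)$ to $\sigma(x_i)$. Every edge of the simplex is an eigenvector of its linear part, so the linear part is a scalar $s_\beta$.

Subtract this affine function of $h(x)$ from $\sigma(x)$. The remainder has zero wedge product with every $h(x)-h(x_i)$. These vectors span $\R^k$ and $k\ge2$, so the remainder is zero. Hence $\sigma_{i\beta}-s_\beta h_i$ is constant in $x$, and $s_\beta=\ip{\sigma_{1\beta}}{h_1}/\Sigma_{11}\in K$.

With $s=\sum_\beta s_\beta e_\beta$, equation \eqref{eq:split} becomes
\[
\p_\xi h_i-\ip\xi{h_i}s=\sum_a\ip\xi{\chi_{ia}}Z_a .
\]
Express the finitely many $Z_a$ that occur through brackets, and let $F$ be the product of all denominators. Then \eqref{eq:crit} holds on $\{F\ne0\}$.
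\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:policy}, suppose that near every $P_0$ the endpoint of a counterfactual path from $P_0$ is determined by the final value of $\nu$. Then $\nu$ is locally a reparametrization of ratios $Pf_1/Pf_0,\dots,Pf_k/Pf_0$.
\end{corollary}

\begin{proof}
Take $P_0$ with $F(P_0)\ne0$. By exhaustiveness, $P_0$ is isolated in its level set of the submersion $\nu|_{\cE(P_0)}$. So $\dim\cG=k+1$. Near any $P$, take a basis $f_0,\dots,f_k$ of $\cG$ with $Pf_0\ne0$. The influence functions of $\nu$ and those of the ratios both span $\cG_P$, so the two maps have the same level sets locally.
\end{proof}

\subsection{Regression in the information metric.}
Theorem~\ref{thm:policy} is false as stated for the information metric; see Section~\ref{ex:mom}. For regression coefficients, powers of the outcome can play the role of powers of the density.

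\begin{assumption}\label{as:reg}
The observation is $x=(y,z)$, where $y$ is a bounded scalar whose conditional law given $z$ is atomless. The controls are $\nu=\theta$, and
\[
g=y\,w(z,\theta)+w^\circ(z,\theta),
\]
with $w$ and $w^\circ$ analytic in the sense of Assumption~\ref{as:basic}. For each $\theta$ the components of $w$ are linearly independent. A linear combination of these components and their $\theta$-derivatives that vanishes on a set of positive measure vanishes almost everywhere.
\end{assumption}

\begin{theorem}\label{thm:reg}
Under Assumption~\ref{as:reg}, the conclusion of Theorem~\ref{thm:policy} holds in the information metric.
\end{theorem}

\begin{proof}
Repeat Step~0 with three changes. The algebra $\cA$ is generated by $w$, $w^\circ$, their derivatives, and the analytic functions of $\theta$. The moments are $M_j[f]=P[y^jf]$ for $j\ge0$. For $Z\in\cJ$, the symbol $Z^\sharp$ is the coefficient of $y$. Lemma~\ref{lem:indep} covers this case. Since $\p_ZM_j[f]=P[y^jfZ]+M_j[\p_Zf]$, both \eqref{eq:new} and \eqref{eq:raise} remain true.

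By Assumption~\ref{as:reg}, $w$ lies in any given proper subspace of $\R^k$ only on a null set. Hence
\begin{equation}\label{eq:eig}
\text{a matrix $B$ for which $Bww^T$ is almost everywhere symmetric is scalar,}
\end{equation}
because $w$ is then almost everywhere an eigenvector of $B$. We verify \eqref{eq:scalar} at generic $P$ in two cases.

\emph{Case 1: $W^\sharp\ne0$ for some $W\in\cV$.}
Then $W_a^\sharp\ne0$ for some element of the reduced basis. By Assumption~\ref{as:reg}, neither $W_a^\sharp$ nor $h_1^\sharp$ is a zero divisor. This is all that Steps 1 and 2 require, so the reduced basis of $\cL$ has level one.

Modulo $\cL$, write $A\equiv\sum_\beta A_\beta e_\beta$, with $\beta$ non-pivot and $A_\beta$ a matrix over $K_1$. By \eqref{eq:bracket}, $A_\beta\Omega$ is symmetric. The entries of $\Omega-M_2[ww^T]$ lie in $K_1$, so \eqref{eq:new} shows that $A_\beta ww^T$ is symmetric. By \eqref{eq:eig} each $A_\beta$ is scalar, which gives \eqref{eq:scalar}.

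\emph{Case 2: $W^\sharp=0$ for all $W\in\cV$.}
The $K$-linear map
\[
\pi(Z)=\big(Z-\ip Z{g^T}\Omega^{-1}g\big)^\sharp
\]
then vanishes on $\cL$. It sends vectors of level at most two into $K_2\cA$. Put $H=M_3[w_1ww^T]$. By \eqref{eq:bracket} and \eqref{eq:raise}, the bracket $[g_1,[g_i,g_j]]$ equals $(AH-HA^T)_{ij}$ plus a vector of level at most two.

Write $\pi(A)=\sum_lB_lf_l$ with matrices $B_l$ over $K_2$. The entries of $B_lH-HB_l^T$ then lie in $K_2$. By \eqref{eq:new} and \eqref{eq:eig}, each $B_l$ is scalar. Thus, with $\tau=\operatorname{tr}A/k$, we have $\pi(T)=0$ for every entry $T$ of $A-\tau I$. By continuity this holds at every $P\in\cU$. These entries, together with $g$, span all mean-zero combinations of $g$ and $\p_\theta g$. So $\pi$ annihilates every such combination.

Fix $P_1$, freeze $\theta$ at $\theta(P_1)$, and let $\omega=T-\ip T{g^T}\Omega^{-1}g$, evaluated at $P_1$. It is a function of $z$ alone, and $P_1\omega=0$. Let $P$ be near $P_1$ with $Pg=0$ and $P\omega=0$. Then $\theta(P)=\theta(P_1)$ and $\pi_P(\omega)=0$, which means that $P[\omega g]=0$. By linear algebra,
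\[
\omega g=Bg+\gamma\,\omega
\]
for a constant matrix $B$ and a constant vector $\gamma$. The coefficient of $y$ gives $\omega w=Bw$. By \eqref{eq:eig}, $\omega$ is constant, and hence zero. So every $T$ lies in the span of $g$, and \eqref{eq:scalar} holds.
\end{proof}

\subsection{Efficiency.}
We now use the information metric and let $\cM$ be any dominated model, not necessarily contained in $\cP$. Its tangent space $T_P\cM$ is the closed span of the scores of two-sided paths in $\cM$ that are differentiable in quadratic mean. We call $\cM$ \emph{locally closed} at $P_0$ if it is relatively closed in some Hellinger neighborhood of $P_0$. No manifold structure is assumed.

By the implicit function theorem, $\nu$ and $h$ extend to a Hellinger neighborhood of any $P_0\in\cU$. The plug-in estimator $\hat\nu$ is asymptotically linear with influence function $h$. It is therefore efficient at $P$ exactly when every $h_{i,P}$ lies in $T_P\cM$ \cite[\S25.3]{vdV}. Equivalently, $\cM$ is least favorable for $\nu$ at $P$ within the nonparametric model.

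\begin{theorem}\label{thm:eff}
Let the controls be exhaustive near $P_0$ in the information metric. Let $\cM\ni P_0$ be locally closed at $P_0$, and suppose that $\hat\nu$ is efficient at every point of $\cM$ in a Hellinger neighborhood of $P_0$. Then $\cM$ contains $e^f\,dP_0$ for every sufficiently small $f\in\cG$ with $P_0e^f=1$. In particular $T_{P_0}\cM\supset\cG_{P_0}$. Conversely, $\hat\nu$ is efficient throughout $\cE(P_0)$.
\end{theorem}

\begin{proof}
Take a small neighborhood $\cO'\subset\cP$ of $P_0$. By Lemma~\ref{lem:inv}, counterfactual paths from $P_0$ in $\cO'$ stay in $\cM$. Their endpoints are dense in a neighborhood of $P_0$ in $\cE(P_0)$, and $\cM\cap\cO'$ is relatively closed. So $\cM$ contains that neighborhood. The converse holds because $h_{i,P}\in\cG_P$.
\end{proof}

Hence a regular finite-dimensional submodel through $P_0$ that is least favorable at each of its points exists only if $\dim\cG<\infty$. In that case $\nu$ is locally a function of the means of a basis of $\cG$.

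\section{Examples}\label{sec:ex}

\subsection{Mean and median.}
Take the controls \eqref{eq:mm} on $[0,1]$, with any bandwidth.

\begin{corollary}\label{cor:mm}
\textup{(i)} Let $p_0$, $p_1$ and $q$ be positive continuous densities with $\nu(P_0)=\nu(P_1)$, and let $\epsilon>0$. In either metric there is a counterfactual path from $P_0$ along which $|\nu-\nu(P_0)|<\epsilon$, and which ends with $\nu=\nu(P_0)$ at a density uniformly within $\epsilon$ of $p_1$.

\textup{(ii)} Let $\cM$ be a model of absolutely continuous distributions that is locally closed at $P_0\in\cM$. If the sample mean and the smoothed sample median are both efficient at all points of $\cM$ near $P_0$, then $T_{P_0}\cM=L^2_0(P_0)$.

\textup{(iii)} If such a model is Hellinger closed and both estimators are efficient throughout it, then it contains every distribution that is absolutely continuous with respect to one of its members.
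\end{corollary}

\begin{proof}
Let $\mu$ be any absolutely continuous distribution on $[0,1]$, and take $\cU=\cP$. Both $g_1$ and $g_2$ are strictly decreasing in $x$, so $\Omega_{12}>0$ everywhere. By Theorem~\ref{thm:blocks}, the controls are exhaustive on $\cP$.

Varying $\theta_1$ shows that $\cG$ contains the constants. A signed measure on $[0,1]$ that annihilates the constants and $g_2(\cdot,\theta_2)$, for an interval of values $\theta_2$, has zero convolution with a Gaussian. Such a measure is zero. So $\cG$ consists of all continuous functions on the support of $\mu$.

For (i), take Lebesgue measure for $\mu$. The segment from $p_0$ to $p_1$ lies in $\cE(P_0)$, and $\nu$ is constant on it. For (ii), take $\mu=P_0$ and apply Theorem~\ref{thm:eff}. For (iii), the same theorem makes $\cM\cap\cE(P_0)$ open and closed in the connected set $\cE(P_0)$. That set is Hellinger dense in $\{P\ll P_0\}$.
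\end{proof}

Either estimator alone is efficient on a one-dimensional model through $P_0$, namely its gradient curve. Chen and Santos (2018) \cite{CS} show that a restricted tangent space is equivalent to the existence of some inefficient regular asymptotically linear estimator. By (ii), the same two estimators detect a restriction in every locally closed model of this kind, at points arbitrarily near the restricted one.

\subsection{Functions of moments.}\label{ex:mom}
Variances, correlations, and individual \textsc{ols} or \textsc{iv} coefficients of bounded variables are analytic functions of means. Theorem~\ref{thm:policy} applies to any two or more of them with independent influence functions.

Consider the means of $y$ in a group $D$ and in its complement. Then $\cG$ is spanned by $1_D,\ y1_D,\ 1_{D^c},\ y1_{D^c}$. In a policy metric, at generic $P$, cycles in the two means change the group share $P(D)$. In the information metric both gradients are orthogonal to $1_D$, so the share never changes. Some restriction on the controls, as in Theorems \ref{thm:blocks} and \ref{thm:reg}, is therefore necessary in that metric.

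\subsection{GMM.}
Let $\beta(P)$ locally minimize $Pf(\beta)^TW\,Pf(\beta)$, where $W$ is positive definite and the Hessian of the criterion is nonsingular. The moment conditions need not hold. Put $\theta=(\beta,\lambda)$ and
\[
g=\begin{pmatrix}(\p_\beta f)^T\lambda\\ f-W^{-1}\lambda\end{pmatrix}.
\]
Then $Pg=0$ is the first-order condition. The matrix $G$ is nonsingular, because the Schur complement of $-W^{-1}$ is half the Hessian. Suppose that $f$ is analytic in the sense of Assumption~\ref{as:basic} and is either linear in $\beta$ or jointly analytic as described after Assumption~\ref{as:uc}. Then Theorem~\ref{thm:policy} applies to any two or more components of $\beta$ with independent influence functions.

\subsection{Exponential regression.}
Let $g=z(y-e^{z^T\theta})$, where $y$ is as in Assumption~\ref{as:reg} and $z$ consists of a constant and bounded regressors with a joint density. The $\theta$-derivatives of $g$ include every monomial in $z$ times $e^{z^T\theta}$. So $\cG$ contains all continuous functions of $z$.

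By Theorems \ref{thm:reg} and \ref{thm:eff}, at generic $P_0$ any locally closed model on which this estimator is efficient contains all small continuous tilts of the distribution of $z$. No finite-dimensional submodel through such a $P_0$ is least favorable at all of its points.

\section{Appendix}\label{sec:app}

\subsection{Invariant sets.}

\begin{theorem}[Brezis \cite{Brezis}; see also Martin \cite{Martin}]\label{thm:brezis}
Let $Z$ be a locally Lipschitz field on an open subset of a Banach space, and let $C$ be relatively closed. The forward local flow of $Z$ preserves $C$ if and only if $\operatorname{dist}(x+tZ(x),C)=o(t)$ as $t\downarrow0$ for every $x\in C$.
\end{theorem}

A statistical tangent space is only the closed span of velocities, so a separate argument is needed for models. We use the nearest-point method of Bony \cite{Bony}; see also \cite{CLSW}.

\begin{lemma}\label{lem:inv}
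Under the hypotheses of Theorem~\ref{thm:eff}, the local flow of each field $u^Th$ preserves $\cM$ near $P_0$.
\end{lemma}

\begin{proof}
Identify distributions with their root densities in $L^2$ of a dominating measure. For $r\in L^2$ near the root density of $P_0$, let $P_r$ have density $r^2/\|r\|^2$, and put $V(r)=\frac12\,r\,u^Th_{P_r}$. The map $P\mapsto h_P$ is locally Lipschitz from total variation to the supremum norm. So $V$ is Lipschitz there, say with constant $L$. Its flow extends the flow of $u^Th$.

Let $\delta(r)$ be the distance from $r$ to $\cM$. Suppose that $r$ has a nearest point $r^*$ in the closure of $\cM$. By local closedness, $r^*\in\cM$. The vector $r-r^*$ is orthogonal to the velocity of every two-sided differentiable path in $\cM$ through $r^*$. By efficiency it is orthogonal to $V(r^*)$. Therefore, for real $t$,
\[
\delta(r+tV(r))^2\le\|r-r^*+tV(r)\|^2\le(1+2L|t|)\,\delta(r)^2+t^2\|V(r)\|^2 .
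\]
In a Hilbert space, the points that have a nearest point in a given nonempty closed set are dense \cite{Stechkin}. So the inequality between the outer terms holds for all $r$ in the neighborhood. Along an integral curve, in either direction of time, the upper Dini derivative of $\delta^2$ is then at most $2L\delta^2$. By Gronwall's inequality, $\delta$ stays zero if it starts at zero.
\end{proof}

\subsection{Independence of moments.}

\begin{lemma}\label{lem:indep}
In the proofs of Theorems \ref{thm:policy} and \ref{thm:reg}, for $d\ge2$ the $M_d[f_l]$ are algebraically independent over $K_{d-1}$.
\end{lemma}

\begin{proof}
Suppose that there is a nontrivial polynomial relation. After clearing denominators, its coefficients are polynomials in analytic functions of $\theta$ and in finitely many $M_j[f]$ with $j<d$. Choose $P$ at which some coefficient is nonzero and the $f_l$ that occur are independent. Freeze $\theta$ at $\theta(P)$. Let the vector $\phi$ list a basis of the span of $1$, of all $f$ and $f_l$ that occur, and of $g$. In the regression case use $w$ and $w^\circ$ in place of $g$.

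It suffices to find a density arbitrarily near $p$, with the same $\theta$, at which the map $p\mapsto(M_j[\phi])_{j\le d}$ on $L^\infty$ is a submersion. We can then vary $M_d[\phi]$ over an open set while holding the lower moments fixed. This fixes the total mass, $\theta$, and the coefficients, and so contradicts the relation.

In the regression case the map is linear. It is onto because the functions $y^j\phi_i$ are independent, the conditional law of $y$ being atomless.

In the policy case we need the functions $\phi_i\,(p/q)^j$, $0\le j<d$, to be independent. By Lyapunov's convexity theorem there is a partition into $d$ sets, each carrying the fraction $1/d$ of $\int\phi\phi^Td\mu$ and of $\int\phi q\,d\mu$. Let $\eta$ equal $l-(d+1)/2$ on the $l$th set. Then $\int\phi q\eta\,d\mu=0$. So for small $\epsilon$, the function $p+\epsilon q\eta$ is a density with the same $\theta$.

The $\phi_i$ are independent on each set of the partition. By Vandermonde's determinant, the functions $\phi_i\eta^j$, $0\le j<d$, are independent. Their Gram determinant is the leading coefficient of the Gram determinant of the functions $\phi_i(p/q+\epsilon\eta)^j$, viewed as a polynomial in $\epsilon$. That polynomial is therefore nonzero for all small $\epsilon\ne0$.
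\end{proof}

\end{document}
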